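# Storage-Free Gaussian Quantization: Easy in Two Dimensions, Hard in Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Quant (GQ) turns a Gaussian VAE into a tokenizer by matching each posterior to the nearest of $K$ random Gaussian codewords. The codebook can be regenerated from shared randomness, and in codebook dimension $m=1$ it can be searched by bisection. We ask whether, for $m>1$, an i.i.d. Gaussian codebook can be used without either storing it or scanning it. For $m\le2$ it can: the exact token of any factorized posterior is found by reading $O(\log^5K)$ shared random bits. For every $m\ge3$ it cannot: any implementation with $S$ bits of storage reads $\Omega(\min\{K^{\tau_m},K/(S+1)\})$ bits, where $\tau_m\ge1/12$ and $\tau_m\to1/2$. The bound is unconditional, allows adaptivity and a small constant error, and holds for posteriors of rate exactly $\log K$. For correlated posteriors in the plane, the optimal storage-free cost is $K^{1/2+o(1)}$. The proof also rules out fast range summation of independent Cauchy variables in three dimensions.

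## 1 Introduction

Gaussian Quant (Xu et al., 2025) replaces the learned codebook of a VQ-VAE with Gaussian noise. Its authors point out two computational benefits. First, the encoder and decoder can regenerate the codebook from a common seed. Second, a scalar codebook can be sorted and then searched in $O(\log K)$ steps. These benefits are obtained separately, since the bisection uses a stored, sorted list. In the dimensions $m=4,8,16$ of their main experiments, the encoder scans all $K$ codewords.

In this paper, we ask whether the two benefits can be combined. Codewords need not be drawn one after another. One could first draw how many lie in each region of space and then refine only the regions near the posterior. The difficulty is that GQ weights its distance by the posterior standard deviations. The search region therefore changes shape from token to token, while all searches must see the same codebook.

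This difficulty can be overcome in two dimensions and cannot in three. Our main result is the lower bound. It rests on a **rendezvous lemma**: if $s$ adaptive searches overlap pairwise with probability about $\rho$, then they can all find the same rare outcome with probability only about $\rho^{s/2}$.

We make the following contributions:

- (Section 3.1) For $m\le2$, we generate an exactly i.i.d. Gaussian codebook that supports GQ with no storage and polylogarithmic cost.
- (Section 3.2) For $m\ge3$, we prove that polylogarithmic cost requires nearly linear storage, and that storage-free implementations have polynomial cost.
- (Section 3.3) For correlated posteriors in the plane, we show that the optimal exponent is exactly $1/2$.
- (Section 3.4) We derive a polynomial lower bound for range sums of independent random variables.

## 2 Preliminaries

We write $\log$ for the natural logarithm, $[N]=\{1,\dots,N\}$, and $\Phi$ for the standard normal distribution function. The codebook size is $K=2^n$ with $n\ge1$.

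### 2.1 Gaussian Quant and the Target Divergence Constraint

The codebook $c_{1:K}$ consists of $K$ independent samples from $\mathcal N(0,I_m)$. A posterior $\mathcal N(\mu,\Sigma)$ is quantized to
$$\hat z=\arg\min_{c_j}d(c_j),\qquad d(z)=\|\Sigma^{-1/2}(z-\mu)\|.$$
For **factorized** posteriors, meaning diagonal $\Sigma$, this is the GQ rule without its optional norm regularizer. The **rate** of the posterior is
$$R=D_{KL}(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(0,I_m))=\tfrac12\big(\|\mu\|^2+\operatorname{tr}\Sigma-m-\log\det\Sigma\big).\tag{1}$$
The target divergence constraint (TDC) trains the VAE so that $R\approx\log K$. It leaves free how the rate is divided among the $m$ coordinates.

### 2.2 Implementations on a Random Tape

We model the shared generator as a **tape** $\omega$ of infinitely many independent fair bits, which can be read in any order. An **implementation** of GQ has three parts:

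- A joint law for the tape, the codebook and a **stored string** $\xi\in\{0,1\}^S$. The set of codewords must have the law above. The labelling and the dependence among the three objects are arbitrary.
- An encoder, which receives $(\mu,\Sigma)$ and $\xi$, reads the tape adaptively, and outputs a token.
- A decoder, which receives the token and $\xi$, reads the tape adaptively, and outputs a vector $\tilde z$.

Both procedures are deterministic and remember nothing between tokens. Computation and access to $\xi$ are free.

An implementation has **cost** $t\ge1$ and **error** $\epsilon$ on a class of posteriors if, for each posterior in the class, it reads at most $t$ tape bits in expectation and
$$\Pr\{\|\tilde z-\hat z\|_\infty>K^{-2}\}\le\epsilon.$$
It is **storage-free** if $S=0$.

## 3 Storage-Free Gaussian Quant: Searching an Unstored Codebook

### 3.1 A Searchable Codebook in Two Dimensions

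A planar sample is determined by its two sorted coordinate lists and the permutation that pairs them. The lists can be generated locally by binomial splits, and the permutation by hypergeometric splits. Moreover, for a given $\mu$, only $O(\log K)$ codewords on average can be nearest under any diagonal weighting. These facts give the following result.

**Theorem 3.1.** *For $m\le2$, there is a storage-free implementation with error $0$ and cost $O(\log^5K)$ on all factorized posteriors.*

### 3.2 Relationship between Storage and Cost in Higher Dimensions

A **linear family** with parameters $(u,k,s)$ consists of $s\ge2$ subsets of $[u]$, each of size $k\ge2$, any two of which share at most one element. Define
$$\tau_m=\max\Big\{\frac{k-1}{2k}-\frac{u-k}{ks}\Big\},$$
where the maximum is over linear families with $u\le m$.

**Theorem 3.2.** *For every $m\ge3$, there are $c,\epsilon>0$ depending only on $m$ with the following property. Any implementation with cost $t$ and error $\epsilon$ on the factorized posteriors of rate exactly $\log K$ satisfies*
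$$t\ge c\,\min\Big\{K^{\tau_m},\ \frac K{S+1}\Big\}.$$

| Dimension | Linear family | $(u,k,s)$ | Lower bound on $\tau_m$ |
|---|---|---|---|
| $m\ge3$ | all pairs | $(3,2,3)$ | $1/12$ |
| $m\ge8$ | all pairs | $(8,2,28)$ | $1/7$ |
| $m\ge16$ | lines of $\mathbb F_4^2$ | $(16,4,20)$ | $9/40$ |
| $m\ge q^2$ | lines of $\mathbb F_q^2$ | $(q^2,q,q^2+q)$ | $1/2-3/(2q)$ |

Taking $q$ to be a power of two gives $\tau_m\ge1/2-3/\sqrt m$. For any $m\ge3$, polylogarithmic cost forces $S\ge K/\operatorname{polylog}K$. This is within logarithmic factors of storing the codebook outright.

We outline why three dimensions differ from two. Cut a small cube into $N^3$ cells, with $N\approx\sqrt K$, so that each cell is occupied with probability of order $1/N$. A posterior that is sharp in two coordinates and flat in the third asks for the codeword on an axis-parallel line of cells. A typical codeword must therefore be found by three separate searches.

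We first reveal some tape bits, too few to predict the codewords. After this, two searches through a typical cell overlap with probability $\rho\lesssim t^2/N$. Agreement of two searches only requires $\rho\gtrsim1/N$, which is no restriction. Agreement of three requires $\rho^{3/2}\gtrsim1/N$, and hence $t\gtrsim K^{1/12}$.

### 3.3 Supporting Correlated Posteriors

Correlation allows a planar posterior to be sharp in any direction. This destroys the polylogarithmic bound, and our method then gives the exact exponent.

**Theorem 3.3.** *Let $m=2$ and allow arbitrary positive definite $\Sigma$. There is a storage-free implementation with error $0$ and cost $O(\sqrt K\log^5K)$. Conversely, for each $\delta>0$ there are $c,\epsilon>0$ such that cost $t$ and error $\epsilon$ on the posteriors of rate $\log K$ imply*
$$t\ge c\,\min\Big\{K^{1/2-\delta},\ \frac K{S+1}\Big\}.$$
*In particular, the optimal storage-free cost at error $0$ is $K^{1/2+o(1)}$.*

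### 3.4 Application to Range Sums

Sketching algorithms need sums of an unstored random array over axis-parallel boxes. Meng et al. (2023) compute such sums in polylogarithmic time for Gaussian entries in every fixed dimension. Cauchy entries can be handled in one dimension and are among the cases they leave open in higher dimensions.

**Theorem 3.4.** *Let $N\ge2$ be a power of two. Let $(X_v)_{v\in[N]^3}$ be independent standard Cauchy variables, or independent Poisson variables of mean $1/N$, coupled arbitrarily with the tape. Suppose a storage-free procedure reads at most $t\ge1$ bits and returns any requested box sum to within $1/3$, with failure probability at most $N^{-2}$. Then $t=\Omega(N^{1/6}/\log N)$.*

## 4 Related works

**Fast Coding with Shared Randomness** A* coding (Flamich et al., 2022) and space partitioning (He et al., 2024) accelerate reverse channel coding by generating candidates region by region. Agustsson and Theis (2020) rule out an efficient general-purpose method, assuming $\mathrm{RP}\ne\mathrm{NP}$. That result concerns arbitrary distributions. Theorem 3.2 concerns nearest-codeword search for Gaussians in fixed dimension and needs no complexity assumption. We know of no earlier super-polylogarithmic lower bound for this task.

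**Local Generation of Random Objects** Goldreich et al. (2010) initiated the study of huge random objects, where binomial splitting is a standard tool. The generators of Biswas et al. (2017) remember their earlier answers, which a separate encoder and decoder cannot share.

The closest work is that of Meng et al. (2023). Our planar generator adapts their product of splitting trees, and our search uses the classical bound on the number of maxima (Bentley et al., 1978). Meng et al. also state a polylogarithmic solution for Poisson entries in every dimension. Theorem 3.4 shows that, in the tape model, this cannot cover mutually independent entries of mean $1/N$ in three dimensions. An obstacle is visible already for two points in a $2\times2\times2$ array: separately drawn planar margins may assert $x=y$, $y=z$ and $x\ne z$.

**Sampling Lower Bounds** Our model is that of sampling by decision forests. Strong lower bounds are known there for good error-correcting codes (Lovett and Viola, 2012; Beck et al., 2012). For permutations, the complexity is polylogarithmic (Alekseev et al., 2025). We obtain a polynomial bound for a set of independent points.

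Two steps of our proof adapt existing ideas. Revealing frequently read bits goes back to Impagliazzo and Rudich (1989) and Barak and Mahmoody-Ghidary (2009), and is also used by Alekseev et al. Trading stored advice for revealed bits is the presampling idea of Unruh (2007) and Coretti et al. (2018). To our knowledge, the rendezvous lemma and its geometric use are new.

## 5 Conclusion & Discussion

An i.i.d. Gaussian codebook supports storage-free GQ at polylogarithmic cost exactly when $m\le2$. The hard posteriors satisfy TDC exactly and divide their rate unevenly among the coordinates.

The results have several limits. They are asymptotic, and our constants give no useful numerical bound at $K=2^{16}$. The upper bounds count tape reads and do not account for arithmetic. The lower bounds do not exclude structured codebooks, limited independence, or fast search for a narrower class of posteriors. Finally, we have not determined the exact exponent for factorized posteriors with $m\ge3$. In particular, we do not know whether it tends to $1$.

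## Impact Statement

This work is theoretical and introduces no trained model or dataset.

## References

- Agustsson, E. and Theis, L. Universally quantized neural compression. *NeurIPS*, 2020.
- Alekseev, Y., Göös, M., Myasnikov, K., Riazanov, A., and Sokolov, D. Sampling permutations with cell probes is hard. arXiv:2512.02724, 2025.
- Barak, B. and Mahmoody-Ghidary, M. Merkle puzzles are optimal. *CRYPTO*, 2009.
- Beck, C., Impagliazzo, R., and Lovett, S. Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. *FOCS*, 2012.
- Bentley, J., Kung, H., Schkolnick, M., and Thompson, C. On the average number of maxima in a set of vectors and applications. *J. ACM*, 1978.
- Biswas, A., Rubinfeld, R., and Yodpinyanee, A. Local-access generators for basic random graph models. arXiv:1711.10692, 2017.
- Coretti, S., Dodis, Y., Guo, S., and Steinberger, J. Random oracles and non-uniformity. *EUROCRYPT*, 2018.
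- Flamich, G., Markou, S., and Hernández-Lobato, J. M. Fast relative entropy coding with A* coding. *ICML*, 2022.
- Goldreich, O., Goldwasser, S., and Nussboim, A. On the implementation of huge random objects. *SIAM J. Comput.*, 2010.
- He, J., Flamich, G., and Hernández-Lobato, J. M. Accelerating relative entropy coding with space partitioning. *NeurIPS*, 2024.
- Impagliazzo, R. and Rudich, S. Limits on the provable consequences of one-way permutations. *STOC*, 1989.
- Lovett, S. and Viola, E. Bounded-depth circuits cannot sample good codes. *Computational Complexity*, 2012.
- Meng, J., Wang, H., Xu, J., and Ogihara, M. On efficient range-summability of IID random variables in two or higher dimensions. *ICDT*, 2023. arXiv:2110.07753.
- Unruh, D. Random oracles and auxiliary input. *CRYPTO*, 2007.
- Xu, T., Zheng, W., He, J., Hernández-Lobato, J. M., Wang, Y., Zhang, Y.-Q., and Tang, J. Training-free vector quantization via Gaussian VAEs. arXiv:2512.06609, 2025.

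## Appendix A. Proof of Main Results

A *tree* is a finite decision tree that reads tape bits, never reading a position twice on one path.

**Lemma A.1 (Rendezvous).** *Let $T_1,\dots,T_s$, $s\ge2$, be trees on the same fair tape. Let $p_i(b)$ be the probability that $T_i$ reads position $b$, and let $E_i$ be an event determined by the run of $T_i$. Suppose $\rho,\theta>0$ satisfy*
$$\sum_{i\ne l}\sum_bp_i(b)p_l(b)\le\rho,\qquad\sum_i\Pr(E_i)\le\theta.$$
*Then*
$$\Pr(E_1\cap\dots\cap E_s)\le s!\,\rho^{s/2}+\theta(\theta+\sqrt\rho).$$

*Proof.* Fix a finite set $A$ of positions and values $\alpha$ for them. For any event $F$ determined by the run of $T_l$,
$$\Pr(F\mid\omega_A=\alpha)\le\Pr(F)+\sum_{b\in A}p_l(b).\tag{2}$$
Indeed, overwriting a fair tape with $\alpha$ on $A$ changes the run only if the original run reads a position in $A$.

Put $\eta=\sqrt\rho$ and $w_i(b)=\sum_{l\ne i}p_l(b)$. Interrupt $T_i$ just before any read that would raise the total $w_i$-weight of its positions above $\eta$. Let $I_i$ be the event that this happens. The uninterrupted run has expected weight at most $\rho$, so $\Pr(I_i)\le\eta$ by Markov's inequality.

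Condition on the possibly interrupted runs of $T_1,\dots,T_{l-1}$. This fixes the bits on a set $A$ and leaves all other bits fair. Each run has weight at most $\eta$, so $\sum_{b\in A}p_l(b)\le(l-1)\eta$. By (2), $I_l$ has conditional probability at most $l\eta$. Therefore
$$\Pr(I_1\cap\dots\cap I_s)\le s!\,\eta^s.$$

Next fix $i$ and any $l\ne i$. Conditioning on a complete run of $T_i$ of weight at most $\eta$ and applying (2) gives
$$\Pr(E_i\cap I_i^c\cap E_l)\le\Pr(E_i)(\theta+\eta).$$
If all the $E_i$ occur, then either every tree is interrupted or one of these $s$ events occurs. Summing proves the lemma. ∎

The next lemma uses the following setting. We have a finite set $V$ of *cells*, maps $h_1,\dots,h_s:V\to[M]$, and a random set $P\subseteq V$, jointly distributed with $\omega$ and $\xi\in\{0,1\}^S$.

A *request* is a pair $r=(i,a)\in[s]\times[M]$. Each request has a tree $T_r$, which may depend on $\xi$, with output in $h_i^{-1}(a)\cup\{\bot\}$. The trees of a cell $v$ are the $s$ trees $T_{i,h_i(v)}$. The cell is *confirmed* if they all output $v$, and $G$ denotes the set of confirmed cells.

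**Lemma A.2.** *For $s\ge2$ and $\kappa\ge1$, there are $c,C>0$ such that the following holds. Suppose that all trees have depth at most $t$, where $t\ge1$, that $|V|\ge CM$, and that:*

*(a) for $i\ne l$ and all $a,a'$, at most a fraction $1/(MD)$ of the cells have $h_i(v)=a$ and $h_l(v)=a'$;*

*(b) $\mathbb E\,e^{|P\cap W|}\le\exp(\kappa M|W|/|V|)$ for every fixed $W\subseteq V$;*

*(c) $\mathbb E|P\cap G|\ge M/\kappa$.*

*Then*
$$t\ge c\,\min\Big\{\sqrt D\,\Big(\frac M{|V|}\Big)^{1/s},\ \frac M{S+1}\Big\}.\tag{3}$$

*Proof.* Put
$$\beta=\frac1{4\kappa(4\kappa+2s+1)},\qquad L=\Big\lfloor\frac{\beta M}{2st}\Big\rfloor.$$
If $L<(S+1)/\beta^2$, then $t\ge\beta^3M/(4s(S+1))$ and we are done. So assume $L\ge(S+1)/\beta^2$. In particular, $L\ge\beta M/(4st)$.

**Step 1: reveal a few searches.** A *test* draws a uniform request $r$ and runs $T_r$. If the output is a cell, it also runs the other trees of that cell. Its *record* consists of $r$ and the at most $st$ bits read, with their positions. Run tests with independent requests on the same tape, and let $Y_\ell$ consist of $\xi$ and the first $\ell$ records.

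For a value $y$ of $Y_\ell$, let $\mathbb P_y$ be the conditional law of the tape. Let $\mathbb Q_y$ be the law under which the recorded bits are fixed and all others are independent and fair. Write $\Delta_y$ and $\delta_y$ for the KL divergence and the total variation distance between the laws of a fresh record under $\mathbb P_y$ and under $\mathbb Q_y$.

If $\xi$ were independent of $\omega$, the conditional law of the tape would be $\mathbb Q_y$. The chain rule and data processing therefore give
$$\sum_{\ell=L}^{2L-1}\mathbb E\Delta_{Y_\ell}\le I(\xi;\omega)\le S.$$
Fix an $\ell$ in this range with $\mathbb E\Delta_{Y_\ell}\le S/L$, and write $Y=Y_\ell$. By Pinsker's and Jensen's inequalities,
$$\mathbb E\delta_Y\le\sqrt{S/L}\le\beta.\tag{4}$$
The requests are independent of $P$, and given the requests, $Y$ takes at most $2^{S+\ell st}$ values. Hence
$$I(P;Y)\le S+2Lst\le2\beta M.\tag{5}$$

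**Step 2: unrecorded bits are rarely shared.** Below, $\sum'_b$ runs over the positions not recorded in $Y$. Let $p_r(b)=\mathbb P_Y\{T_r\text{ reads }b\}$, and let $\bar p(b)$ be its average over $r$.

Let $f(b)$ be the fraction of requests whose trees read $b$ on the actual $(\xi,\omega)$. Then $\sum_bf(b)\le t$ and $\bar p(b)=\mathbb E[f(b)\mid Y]$. Given $(\xi,\omega)$, position $b$ is unrecorded with probability at most $(1-f(b))^\ell$. Jensen's inequality and the bound $x(1-x)^\ell\le1/\ell$ give
$$\mathbb E\,{\sum_b}'\,\bar p(b)^2\le\mathbb E\sum_bf(b)^2(1-f(b))^\ell\le\frac tL.\tag{6}$$

**Step 3: pass to a fair tape.** Fix $Y=y$. Call a node of $T_r$ *thin* if its probability of being reached under $\mathbb P_y$ is less than half of that under $\mathbb Q_y$. Let $\tilde T_r$ stop with output $\bot$ at the first thin node, and let $F_r$ be the event that it does so.

Summing over first thin nodes shows that $\mathbb Q_y(F_r)\le2(\mathbb Q_y(F_r)-\mathbb P_y(F_r))$. A test's record determines whether $F_r$ occurs for its request, so
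$$\sum_r\mathbb Q_y(F_r)\le2sM\delta_y.\tag{7}$$
The tree $\tilde T_r$ reads only at nodes that are not thin. Consequently
$$\tilde p_r(b):=\mathbb Q_y\{\tilde T_r\text{ reads }b\}\le2p_r(b).$$

For each cell, define
$$\rho_v=\sum_{i\ne l}{\sum_b}'\,\tilde p_{i,h_i(v)}(b)\,\tilde p_{l,h_l(v)}(b),\qquad\theta_v=\sum_i\mathbb Q_y\{\tilde T_{i,h_i(v)}\text{ outputs }v\}.$$
Each tree has one output, so $\sum_v\theta_v\le sM$. By (a),
$$\frac1{|V|}\sum_v\rho_v\le\frac1{MD}{\sum_b}'\Big(\sum_r\tilde p_r(b)\Big)^2\le\frac{4s^2M}D{\sum_b}'\,\bar p(b)^2.$$
By (6), the right side has expectation at most $16s^3t^2/(\beta D)$. Set
$$\rho=\frac{16s^3t^2}{\beta^2D},\qquad\theta=\frac{sM}{\beta|V|},\qquad W=\{v:\rho_v>\rho\text{ or }\theta_v>\theta\}.$$
The set $W$ is a function of $Y$, and Markov's inequality gives $\mathbb E|W|\le2\beta|V|$.

**Step 4: few points lie in $W$.** We use the Donsker–Varadhan inequality $\mathbb E_{\nu'}g\le D_{KL}(\nu'\|\nu)+\log\mathbb E_\nu e^g$. Apply it with $\nu$ the law of $P$, with $\nu'$ its law given $Y=y$, and with $g=|P\cap W(y)|$. Averaging over $y$ and using (b) and (5),
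$$\mathbb E|P\cap W|\le I(P;Y)+\kappa M\frac{\mathbb E|W|}{|V|}\le4\kappa\beta M.\tag{8}$$

**Step 5: few cells outside $W$ are confirmed.** Each confirmed cell is output by exactly $s$ of the $sM$ requests. Thus, on a fixed tape, a fresh test confirms a cell outside $W$ with probability $|G\setminus W|/M$. It follows that
$$\mathbb E_{\mathbb P_y}|G\setminus W|\le\mathbb E_{\mathbb Q_y}|G\setminus W|+M\delta_y.$$
Replacing the $T_r$ by the $\tilde T_r$ loses at most one confirmed cell for each $F_r$ that occurs. Under $\mathbb Q_y$, the $\tilde T_r$ are trees on the fair unrecorded bits, so Lemma A.1 applies to every $v\notin W$. Together with (4) and (7), this yields
$$\mathbb E|G\setminus W|\le(2s+1)\beta M+|V|\big(s!\,\rho^{s/2}+\theta(\theta+\sqrt\rho)\big).\tag{9}$$

Finally, $|P\cap G|\le|P\cap W|+|G\setminus W|$. Combining (c), (8) and (9) and dividing by $M$,
$$\frac1\kappa\le\frac1{4\kappa}+\frac{s\theta}\beta+\frac{s\sqrt\rho}\beta+\frac{|V|}Ms!\,\rho^{s/2}.$$
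For large $C$, the second term is at most $1/(4\kappa)$. One of the last two terms is then at least $1/(4\kappa)$. Since $M\le|V|$, both cases give $\rho\ge c'(M/|V|)^{2/s}$ for some $c'=c'(s,\kappa)>0$. The definition of $\rho$ now gives (3). ∎

To connect Lemma A.2 with GQ, cut the cube $[0,\gamma)^m$ into cells $V=[N]^u$ by dividing each of its first $u$ coordinates into $N$ equal parts. The *slab* of a request $(i,a)$ is the union of the cells in $h_i^{-1}(a)$.

**Lemma A.3.** *Given $m$, $s\ge2$ and $A\ge1$, there are $\gamma\in(0,1]$ and $\epsilon,c,C>0$ such that the following holds. Suppose $K\ge C$, $N\le K\le M\le AK$, $|V|\ge CM$, and condition (a) holds. Suppose each request $r$ with a nonempty slab has a posterior, with covariance $\Sigma_r$ and distance $d_r$, such that*
$$\sqrt{\det\Sigma_r}\le A/K,\qquad d_r\le A\gamma\ \text{ on the slab}.\tag{10}$$
*Then every implementation with cost $t$ and error $\epsilon$ on these posteriors satisfies (3).*

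*Proof.* Choose $\gamma$ so that $sA(2A\gamma)^m\le1/4$. Let $g$ be the Gaussian mass of the cube, and put $\epsilon=g/(8sA)$.

Let $P$ be the set of occupied cells. Each cell has Gaussian mass at most $1/|V|$. Hence $|P\cap W|$ is dominated by a binomial variable with parameters $K$ and $|W|/|V|$, and (b) holds for every $\kappa\ge2$.

Call a codeword *good* if it lies in a cell $v$, is more than $K^{-2}$ from the boundary of $v$, and is the unique nearest codeword for all $s$ posteriors of $v$. List the codewords in uniformly random order, so that they are independent, and condition on one of them lying in the cube. It can fail to be good in two ways.

- It is too close to the boundary with probability $O_m(N/(\gamma K^2))$, which is at most $1/4$ for large $C$.
- Another codeword is at least as near for some posterior. That codeword must lie in one of $s$ ellipsoids $\{d_r\le A\gamma\}$, each of volume at most $(2A\gamma)^mA/K$. This has probability at most $1/4$.

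So the expected number of good codewords is at least $gK/2$. By uniqueness of the nearest codeword, each slab contains at most one good codeword.

Let $T_r$ run the encoder and decoder on the posterior of $r$, aborting if they need more than $t/\epsilon$ bits. It outputs the cell of $\tilde z$ if $\tilde z$ lies in the slab. It outputs $\bot$ otherwise, including when it aborts or the slab is empty.

Each run errs or aborts with probability at most $2\epsilon$. The cell of a good codeword is confirmed unless one of its runs does so, and each run affects at most one good codeword. Thus
$$\mathbb E|P\cap G|\ge gK/2-2\epsilon sM\ge gK/4\ge gM/(4A).$$
Apply Lemma A.2 with depth $t/\epsilon$ and $\kappa=4A/g$. ∎

**Theorem 3.1.** *For $m\le2$, factorized posteriors admit a storage-free implementation with error $0$ and cost $O(\log^5K)$.*

*Proof.* We treat $m=2$. For $m=1$, keep one coordinate list and compare the at most two neighbours of $\mu$.

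**Draws.** A *draw* samples a law on at most $K+1$ values by inversion, using its own infinite subsequence of the tape. It is still undecided after $\lambda$ bits with probability at most $K2^{-\lambda}$. So each new draw reads $O(n)$ bits in conditional expectation. The encoder and decoder each evaluate a draw at most once. It therefore suffices to show that together they use $O(n^4)$ distinct draws in expectation.

**The coordinate lists.** Give $[0,1]$ the count $K$. Split the count of every dyadic interval between its halves by a binomial draw with parameter $1/2$. This defines $K$ independent uniform points. Applying $\Phi^{-1}$ gives $x_1<\dots<x_K$, and an independent copy gives $y_1<\dots<y_K$.

Set $c_j=(x_j,y_{\pi(j)})$, where $\pi$ is an independent uniform permutation. This is an i.i.d. Gaussian codebook labelled in order of its first coordinate.

**The permutation.** We generate $\pi$ through the counts
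$$\nu(I,J)=|\{j\in I:\pi(j)\in J\}|$$
for dyadic intervals $I,J\subseteq[K]$. Start from $\nu(I,[K])=|I|$ and $\nu([K],J)=|J|$. Suppose $I$ and $J$ have halves $I_0,I_1$ and $J_0,J_1$. Draw $\nu(I_0,J_0)$ from the hypergeometric law with population $\nu(I,J)$, with $\nu(I_0,J)$ marked items and with sample size $\nu(I,J_0)$. The other three counts follow by subtraction.

To verify the law, reveal the counts of a uniform permutation in decreasing order of $|J|$, and for each $J$ in decreasing order of $|I|$. On reaching $J$, the set $\pi^{-1}(J)$ is known and $\pi^{-1}(J_0)$ is a uniform half of it. On reaching $I$, the part of this half inside $I$ is a uniform subset of $I\cap\pi^{-1}(J)$ of known size. Its count in $I_0$ therefore has the stated hypergeometric law.

The draw at $(I,J)$ depends only on draws at pairs of their ancestors. Hence the count in a product $[a]\times[a']$ of prefixes is determined by the $n^2$ draws at pairs of non-singleton ancestors of $a$ and $a'$. Any rectangle of ranks can thus be counted with $4n^2$ draws. By bisection, its leftmost or rightmost point can be found with $O(n^3)$ draws.

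**Finding candidates.** Descend each binomial tree toward $\Phi(\mu_i)$ until an empty interval is reached. This gives the ranks at which $\mu$ falls. The descent passes level $\lambda$ with probability at most $K2^{-\lambda}$, so it takes $O(n)$ draws in expectation.

In the upper right quadrant at $\mu$, list the leftmost codeword, then the leftmost codeword of the quadrant below that one, and so on. Every unlisted codeword in the quadrant is farther from $\mu$ in both coordinates than some listed one. It cannot be nearest for any diagonal $\Sigma$. Treat the other quadrants symmetrically.

Within a quadrant the two coordinates remain independent. The length of its list is therefore the number of records in a uniform permutation of length at most $K$. Given that length, this is a sum of independent Bernoulli variables with means $1,1/2,1/3,\dots$. So the total number $H$ of candidates satisfies $\mathbb EH^2=O(n^2)$, and listing them takes $O(n^4)$ draws in expectation.

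**Comparing candidates.** Level $\lambda$ of the two binomial trees divides the plane into $4^\lambda$ closed rectangles of equal Gaussian mass. An ellipse meets each grid line at most twice, and each such point lies in at most four rectangles. Therefore
$$\text{a level set of }d\text{ meets at most }16\cdot2^\lambda\text{ rectangles}.\tag{11}$$
The range of $d$ on a rectangle is an interval, and if two such intervals overlap, one contains the minimum of the other. By (11) and independence, the probability that some two codewords have overlapping ranges at level $\lambda$ is at most $16K^22^{-\lambda}$.

The first level $\Lambda$ without overlap thus satisfies $\mathbb E\Lambda^2=O(n^2)$. Refine the candidates until their ranges are disjoint. This identifies the nearest one with at most $2H\Lambda$ draws, whose expectation is $O(n^2)$ by Cauchy–Schwarz.

**Decoding.** The decoder finds $\pi(j)$ with $O(n^3)$ draws. It then refines both coordinates until each is known to within $K^{-2}$. We have $(\Phi^{-1})'(p)\le2/\min(p,1-p)$. Hence any level $\lambda\ge4n+2$ suffices, unless one of the $2K$ uniform points lies within $2\cdot2^{-\lambda/2}$ of $0$ or $1$. That has probability at most $8K2^{-\lambda/2}$, so refinement takes $O(n)$ draws in expectation. ∎

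**Theorem 3.2.** *For $m\ge3$, a sufficiently small constant error on factorized posteriors of rate $\log K$ forces $t\ge c\min\{K^{\tau_m},K/(S+1)\}$.*

*Proof.* Since $t\ge1$, we may assume that $K$ is large. Take a linear family $J_1,\dots,J_s$ attaining $\tau_m$. Put
$$N=\lceil K^{1/k}\rceil,\qquad V=[N]^u,\qquad M=N^k,$$
and let $h_i$ restrict a cell to the coordinates in $J_i$. Then $K\le M\le2^kK$ and $|V|/M=N^{u-k}\to\infty$. Two of the maps fix at least $2k-1$ coordinates, so (a) holds with $D=N^{k-1}$.

For a request $(i,a)$, let $\mu$ be any point of its slab, so that $\|\mu\|^2\le m$. Give the coordinates outside $J_i$ standard deviation $1$. Give those in $J_i$ a common standard deviation $\sigma\in(0,1)$ that makes the rate exactly $\log K$. Such a $\sigma$ exists by continuity. By (1),
$$\sqrt{\det\Sigma}=\sigma^k=\frac1K\exp\Big(\frac{\|\mu\|^2+k\sigma^2-k}2\Big)\in\Big[\frac{e^{-k/2}}K,\ \frac{e^{m/2}}K\Big].$$
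In particular, $\sigma\ge e^{-1/2}/N$. The slab has width $\gamma/N$ in the coordinates of $J_i$ and width $\gamma$ in the others. Hence $d\le\gamma\sqrt{em}$ on it.

So (10) holds with $A$ depending only on $m$, and Lemma A.3 applies. The theorem follows because
$$\sqrt D\,(M/|V|)^{1/s}=N^{(k-1)/2-(u-k)/s}\ge K^{\tau_m}.\qquad∎$$

**Theorem 3.3.** *For correlated planar posteriors, cost $O(\sqrt K\log^5K)$ is achievable without storage or error. A sufficiently small constant error forces $t\ge c\min\{K^{1/2-\delta},K/(S+1)\}$.*

*Proof.* **Upper bound.** Use the codebook and decoder of Theorem 3.1, and consider the rectangles of level $\lambda=\lceil n/2\rceil$. There are between $K$ and $2K$ of them. Each corresponds to a rectangle of ranks that can be found with $O(n)$ draws. Write $d^-$ and $d^+$ for the infimum and supremum of $d$ on a rectangle.

Inspect the rectangles in increasing order of $d^+$ until one is occupied, and let $d^*$ be its value of $d^+$. The first $i$ are all empty with probability $(1-i4^{-\lambda})^K\le e^{-i/2}$. So the expected number of inspections is $O(1)$.

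The nearest codeword lies in a rectangle with $d^-\le d^*\le d^+$. If $d^*<\infty$, there are $O(\sqrt K)$ such rectangles by (11). If $d^*=\infty$, they are the $O(\sqrt K)$ unbounded ones. List their codewords, at $O(n^3)$ draws each.

The largest number $B$ of codewords in any rectangle satisfies $\Pr\{B\ge i\}\le2K/i!$, so $\mathbb EB^2=O(n^2)$. The comparison step of Theorem 3.1 works for any $\Sigma$. Listing and comparing therefore take $O(\sqrt Kn^4)$ draws, and $O(\sqrt Kn^5)$ bits, in expectation.

**Lower bound.** Fix an integer $s\ge\max\{2,1/\delta\}$ and assume that $K$ is large. Put
$$N=K,\qquad V=[K]^2,\qquad h_i(v)=iv_1+v_2,\qquad M=(s+1)K.$$
Any two of the maps determine $v$, so (a) holds with $D=K/(s+1)$.

For a nonempty slab of $h_i$, let $\mu$ be any of its points. Use standard deviation $\sigma\in(0,1)$ in the direction $(i,1)$ and $1$ in the perpendicular direction, with $\sigma$ chosen to give rate $\log K$. By (1), $e^{-1/2}/K\le\sigma\le e/K$.

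The widths of the slab in these two directions are at most $\sqrt2\gamma/K$ and $\sqrt2\gamma$. Hence $d\le3\gamma$ on it, and Lemma A.3 applies with $A=s+1$. The first term in (3) is $\Omega_s(K^{1/2-1/s})$, as required. ∎

**Theorem 3.4.** *Storage-free range summation on $[N]^3$, for independent Cauchy entries or independent Poisson entries of mean $1/N$, requires $t=\Omega(N^{1/6}/\log N)$.*

*Proof.* Assume that $N$ is large. Let $V=[N]^3$, and let $h_1,h_2,h_3$ each delete one coordinate. The requests are the axis-parallel lines, and (a) holds with $M=N^2$ and $D=N$.

The tree of a line repeatedly keeps the half with the larger reported sum, and outputs the last remaining cell. Its depth is at most $2t\log_2N$. We define $P$ and the *good* cells separately in the two cases.

- **Poisson entries.** Let $P=\{v:X_v\ge1\}$. Call $v\in P$ good if all other entries on its three lines vanish. Given $v\in P$, this has probability at least $e^{-3}$.
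- **Cauchy entries.** Let $P=\{v:X_v>100N\}$. Call $v\in P$ good if, after replacing $X_v$ by zero, all prefix sums on its three lines are at most $20N$ in absolute value. By Lévy's maximal inequality, one line violates this with probability at most $2\Pr\{|X|>20\}\le1/(5\pi)$, where $X$ is standard Cauchy. So $v\in P$ is good with probability at least $4/5$. A segment of one of its lines then has sum above $60N$ if it contains $v$, and at most $40N$ otherwise.

In both cases, cells belong to $P$ independently, with a probability that is $\Theta(1/N)$ and at most $1/N$. This gives (b), and it gives $\Omega(N^2)$ good cells in expectation.

A line contains at most one good cell, and its tree finds that cell if all its dyadic sums are reported correctly. The expected number of lines with an incorrect report is at most $3N^2\cdot2N\cdot N^{-2}=6N$. Thus (c) holds with an absolute constant $\kappa$. Lemma A.2 with $s=3$ and $S=0$ gives
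$$2t\log_2N\ge c\,N^{1/2}N^{-1/3}=c\,N^{1/6}.\qquad∎$$
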